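# Rapid Boundary Stabilization of Swept Isotropic Plates with a Free Leading Edge: The Critical Sweep Angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** With active flutter suppression in mind, this paper determines how much sweep a plate needs in order to be stabilized from its trailing edge. The plant is an isotropic Mindlin–Timoshenko plate with piston-theory loads of arbitrary size. Its planform is a trapezoid with unit root chord, span $L$ and leading-edge sweep $\Lambda$. The streamwise root and tip are simply supported, the leading edge is free, and a force and two moments act along the trailing edge.

If $L\tan\Lambda>1$, state feedback achieves any decay rate in the energy norm, without modal truncation. A sampled output feedback also brings the plate to rest in finite time. If $0\le L\tan\Lambda<1$, the flow is anti-damping, and the transverse shear and longitudinal wave speeds differ, then no controller stabilizes the plate in that norm. The equality case is not treated.

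The main step is an estimate showing that an obtuse corner exposes the Rayleigh waves of the free edge to the actuators. The positive results also hold for an arbitrarily small outward rake of the tip, and for a convex polygon with a free convex polygonal hole, actuated on its outer boundary.

**Index Terms:** Boundary control; Two-dimensional hyperbolic PDEs; Rayleigh waves; Aeroelastic flutter suppression.

## I. Introduction

### A. Motivation

Huang and Wang [1] model wing flutter by a rectangular plate with distributed anti-damping and drift, actuated on one edge. They assign the decay rate of finitely many spanwise Fourier modes by backstepping, and pass to the whole plate under a truncation assumption.

On a rectangle this assumption cannot be removed. Short waves bounce between root and tip, avoid the actuators, and are amplified by the flow (Theorem 3 and Remark 2).

Wings for high Mach numbers are usually swept, and enough sweep destroys these bouncing paths. A second obstacle then remains. The free leading edge carries Rayleigh waves, whose amplitude at the trailing edge is exponentially small in the frequency. We show that one obtuse corner of the leading edge is enough to overcome it.

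### B. Boundary control of plates with free edges

Lagnese and Lions [2], [3] control and stabilize Mindlin–Timoshenko plates with a radial multiplier $m$. That method allows an uncontrolled clamped edge where $m\cdot n\le0$. On an uncontrolled free edge the boundary term has no sign, so one needs $m\cdot n=0$. No radial field meets these requirements on the three uncontrolled edges of a quadrilateral.

This difficulty reflects the dynamics. Singularities of elastic waves travel along a smooth free boundary [4]. Outside any smooth traction-free body in three dimensions they produce resonances that approach the real axis [5]. A condition on interior rays, such as that of Bardos, Lebeau and Rauch for scalar waves [6], therefore does not settle the problem.

### C. Higher-dimensional hyperbolic PDEs and corners

Recent multidimensional designs treat first-order equations with non-trapping characteristics or collinear velocities [7], and systems that satisfy interior and boundary Lyapunov inequalities [8].

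For scalar waves outside non-trapping polygons, Baskin and Wunsch [9] prove that corner diffraction preserves local energy decay. Rayleigh waves do not occur in that setting. Kamotski and Lebeau [10] solve the diffraction problem for a single free elastic wedge. We know of no earlier use of corners to obtain energy-space control of the waves on a free edge that does not touch the actuators.

Our proof uses the compactness–uniqueness scheme of [6] and compensated compactness [11]. It also uses resolvent estimates in the style of [12], [13], and the Rellich-type theorem in sectors of Bonnet-Ben Dhia, Fliss, Hazard and Tonnoir [14].

### D. Main Contribution

1) For the isotropic plate with supported root and tip, we prove rapid stabilization of all modes when $L\tan\Lambda>1$, for all values of the aerodynamic coefficients (Theorems 2 and 4).

2) Under one nonresonance condition on the wave speeds, this angle cannot be lowered (Theorem 3). For the aspect ratio $L=9$ used in [1], the critical angle is $\arctan(1/9)\approx6.34^\circ$.

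3) We prove a frequency-uniform estimate at a free reentrant elastic corner (Lemma 2). It also gives controllability from the outer boundary around a free convex polygonal hole, in contrast with the trapping caused by smooth free boundaries.

### E. Notation

Points are $X=(x,y)$, and $B_r$ is the disc of radius $r$ about the origin. The outward normal is $n$, and $\tau=(-n_2,n_1)$. We write $\partial u=(u_t,\nabla u)$ and $(\nabla m)_{ij}=\partial_jm_i$. Repeated spatial indices are summed. Positive constants $c,C$ may change from line to line.

## II. Modeling

### A. Equations of motion and boundary conditions

Let $w$ be the deflection, $\psi=(\alpha,\beta)$ the rotations, and $u=(w,\psi)$. On a polygon $\Omega$ we consider

$$\epsilon w_{tt}=\operatorname{div}(\nabla w-\psi)+\theta w_t+\xi w_x,\tag{1}$$

$$\mu\psi_{tt}=\operatorname{div}S+b(\nabla w-\psi),\qquad S=g(\nabla\psi+\nabla\psi^\top)+\nu(\operatorname{div}\psi)I.\tag{2}$$

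Here $\epsilon,\mu,a>0$, $b=a/\epsilon$, $|\nu|<1$ and $g=(1-\nu)/2$. The piston coefficients $\theta,\xi\in\mathbb R$ are arbitrary.

Each edge is free ($\Gamma_F$), actuated ($\Gamma_A$) or simply supported ($\Gamma_S$). With $\mathcal Bu=(b(\partial_nw-\psi\cdot n),\,Sn)$, the conditions are

$$\mathcal Bu=0\ \text{ on }\Gamma_F,\qquad \mathcal Bu=U\ \text{ on }\Gamma_A,\tag{3}$$

$$w=\psi\cdot\tau=n\cdot Sn=0\ \text{ on }\Gamma_S.\tag{4}$$

*Remark 1:* On a streamwise edge, (4) reads $w=\alpha=\beta_y=0$, as in the Fourier expansion of [1]. The loads and inputs are also those of [1]. The bending law in [1] is anisotropic: it has twice the isotropic twisting stiffness and allows two rotary inertias. Our positive results use the standard isotropic law (2).

### B. Planforms

A *wing* is a convex quadrilateral whose edges are, in order, the leading edge $\Gamma_F$, the tip, the trailing edge $\Gamma_A$ and the root. Root and tip form $\Gamma_S$. The leading edge meets the root at $X_0$ and the tip at $X_1$. The *swept trapezoid* is the wing with vertices

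$$X_0=(0,0),\quad X_1=(d,L),\quad(d+c_*,L),\quad(1,0),\qquad d=L\tan\Lambda\ge0,\quad c_*>0.$$

We treat three classes of planforms.

- **(P1)** The swept trapezoid with $d>1$.
- **(P2)** A wing whose interior angles at $X_0$ and $X_1$ sum to more than $\pi$. This includes a rectangle whose tip is raked outward by any small angle.
- **(P3)** A convex polygon from whose interior a closed convex polygon with nonempty interior has been removed. The outer boundary is $\Gamma_A$ and the boundary of the hole is $\Gamma_F$.

In (P2) we name the supported edges so that the angle at $X_1$ is at least the angle at $X_0$. The angle at $X_1$ is then obtuse in both (P1) and (P2).

**Lemma 1.** *In each class there are $\varphi_l\in C^2(\overline\Omega)$ with positive definite Hessians such that $\partial_n\varphi_l=0$ on $\Gamma_S$ and $\partial_n\varphi_l>0$ on $\Gamma_A$. They converge uniformly to a function $\varphi_\infty$, and the set*
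$$\mathcal O=\{X\in\overline\Omega:\varphi_\infty(X)>\max_{\Gamma_F}\varphi_\infty\}$$
*has the following properties. In (P3), $\mathcal O=\overline\Omega\setminus\Gamma_F$. In (P1) and (P2), $\mathcal O$ contains the tip except $X_1$. Near $X_1$ it also contains a sector with vertex $X_1$, one side on the tip, and opening greater than $\pi/2$.*

*Proof.* Put $h_l(s)=(s^2+1/l)^{1/2}$. Then $|h_l'|\le1$, $h_l''>0$ and $h_l'(0)=0$.

For (P1), take a smooth $\eta$ with $\eta(x)=0$ for $x\le1$ and $\eta(x)=L$ for $x\ge(1+d)/2$. Set
$$\varphi_l=N(x+1)^2+h_l(y-\eta(x)).$$
Then $\partial_y\varphi_l=0$ on root and tip. The Hessian is $h_l''\,p\otimes p+(2N-h_l'\eta'')\,e_1\otimes e_1$, where $p=(-\eta',1)$. Take $N$ large, independently of $l$. Then the Hessian is positive definite, $\partial_n\varphi_l>0$ on $\Gamma_A$, and $\varphi_l$ increases along $\Gamma_F$ toward $X_1$.

For (P2), use polar coordinates $(r,\phi)$ about the point where the lines of root and tip meet. These edges lie on $\phi=0$ and $\phi=\phi_1$, and $r(X_1)\ge r(X_0)$. Set
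$$\varphi_l=r^2q,\qquad q=1+\kappa\,h_l\big(\phi(\phi_1-\phi)\big).$$
Then $q'=0$ at both ends, $|q'|\le C\kappa$ and $q''\ge-2\kappa$. In the polar frame the Hessian is $\begin{pmatrix}2q&q'\\q'&2q+q''\end{pmatrix}$. For small $\kappa>0$ it is positive definite, and $\partial_n\varphi_l>0$ on $\Gamma_A$. The limit is convex, so its maximum on $\Gamma_F$ is attained at $X_1$.

In both cases $\varphi_\infty$ is smooth in $\overline\Omega$ near $X_1$. Its gradient there has positive components along the tip and along the inward normal of the tip. This gives the sector.

For (P3), mollify the squared distance to the hole at scale $1/l$ and add $|X|^2/l$, with $l$ large. $\square$

### C. Preliminary feedback and well-posedness

We write the input as

$$U=-u_t-g\,(0,\partial_\tau\beta,-\partial_\tau\alpha)+V.\tag{5}$$

The tangential term is a device of Lagnese [15]. On $\Gamma_A$ it replaces $S$ by
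$$\tilde S=S+g\operatorname{cof}\nabla\psi=g\nabla\psi+(1-g)(\operatorname{div}\psi)I,$$
which satisfies $\tilde S:\nabla\psi\ge g|\nabla\psi|^2$.

Let $M=\operatorname{diag}(a,\mu,\mu)$ and $\mathcal V=\{u\in H^1(\Omega)^3:w=\psi\cdot\tau=0\text{ on }\Gamma_S\}$. The state $z=(u,u_t)$ lies in $\mathcal H=\mathcal V\times L^2(\Omega)^3$, with the $H^1\times L^2$ norm. The weak form of (1)–(5) is

$$\langle Mu_{tt}+Du_t+Ku,\,u^\circ\rangle=\int_{\Gamma_A}V\cdot u^\circ,\qquad u^\circ=(w^\circ,\psi^\circ)\in\mathcal V,\tag{6}$$

where
$$\langle Du,u^\circ\rangle=\int_{\Gamma_A}u\cdot u^\circ-b\theta\int_\Omega ww^\circ,$$
$$\langle Ku,u^\circ\rangle=\int_\Omega b(\nabla w-\psi)\cdot(\nabla w^\circ-\psi^\circ)+S:\nabla\psi^\circ+g\operatorname{cof}\nabla\psi:\nabla(\chi_A\psi^\circ)-b\xi w_xw^\circ .$$
The smooth cutoff $0\le\chi_A\le1$ equals $1$ near $\Gamma_A$ and $0$ near $\Gamma_F$. The cofactor term is symmetric, because $\psi$ and $\psi^\circ$ are parallel on $\Gamma_S$. By Korn's inequality, $K$ is coercive modulo $L^2$.

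The *transposed system* is (6) with $V=0$ and $K^\top$ in place of $K$. Both $K$ and $K^\top$ are sums of a symmetric operator and a bounded map $\mathcal V\to L^2$. Both systems therefore generate $C_0$-semigroups on $\mathcal H$. In an equivalent norm,

$$\tfrac{d}{dt}\|z\|^2=2\int_{\Gamma_A}(V-u_t)\cdot u_t+O(\|z\|^2).\tag{7}$$

In particular, inputs $V\in L^2$ give continuous trajectories in $\mathcal H$.

Put $Q(s)=s^2M+sD+K$. Fix $s_0>0$ larger than both growth bounds and such that $Q(s_0):\mathcal V\to\mathcal V'$ is invertible.

We use the following known regularity result.

**(R)** *In a plane wedge of opening less than $2\pi$, consider the Neumann problem associated with $\nabla w$, with $S$, or with $\tilde S$. Suppose that the interior datum is in $L^2$ and the boundary datum is in $H^{1/2}$ of each face. Then $H^1$ solutions are locally in $H^s$ for some $s>3/2$, with the corresponding local estimate.*

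See [16] for the first two problems and [17, Ch. 12] for pointwise positive forms such as the third.

By isotropy, $u$ can be reflected across a supported edge, with $w$ and $\psi\cdot\tau$ odd and $\psi\cdot n$ even. This preserves the principal part of the system. Hence (R) applies at every vertex, and strong solutions lie in $H^s(\Omega)$ for some $s>3/2$. This justifies the boundary integrals below.

### D. Momentum identity

Put $\sigma_j=(b\,\partial_jw,\,Se_j)$ and $\sigma_n=n_j\sigma_j$. Define $\tilde\sigma_j$ and $\tilde\sigma_n$ in the same way from $\tilde S$. Both systems have the form
$$Mu_{tt}-\partial_j\sigma_j=f,\qquad \sigma_n=(F\cdot n,0)\ \text{on }\Gamma_F,\qquad\tilde\sigma_n=(F\cdot n,0)-u_t+V\ \text{on }\Gamma_A .$$
Here $f$ is linear in $(u,\partial u)$. The vector $F$ is $b\psi$ for (6) and $b\psi+b\xi we_1$ for the transposed system. Set

$$T_{ij}[u]=\sigma_j\cdot\partial_iu+\tfrac12\delta_{ij}\,(Mu_t\cdot u_t-\sigma_p\cdot\partial_pu).$$

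Direct differentiation gives

$$\partial_jT_{ij}-\partial_t(Mu_t\cdot\partial_iu)=-f\cdot\partial_iu,\qquad\operatorname{tr}T=Mu_t\cdot u_t.\tag{8}$$

Since $\nabla\psi^\top\operatorname{cof}\nabla\psi=(\det\nabla\psi)I$, replacing $\sigma$ by $\tilde\sigma$ does not change $T$. Consequently, where $m\cdot n\ge0$ on $\Gamma_A$,

$$m\cdot Tn\le C|m|\big(|\tilde\sigma_n||\nabla u|+|u_t|^2\big)-c\,(m\cdot n)|\nabla u|^2.\tag{9}$$

On $\Gamma_S$, $m\cdot Tn=0$ for tangent $m$. Test (8) with $m=\chi_A\nabla\varphi_l$ for one fixed $l$, and use (7) and (9). By density, all finite-energy solutions satisfy

$$\sup_{[0,t]}\|z\|+\|\partial u\|_{L^2((0,t)\times\Gamma_A)}\le C_t\big(\|z(0)\|+\|V\|_{L^2((0,t)\times\Gamma_A)}\big).\tag{10}$$

Thus the physical input $U$ is square integrable whenever $V$ is.

## III. Controller Design

### A. Observability from the actuated boundary

**Theorem 1.** *Let $\Omega$ belong to (P1), (P2) or (P3). There are $t_*,C>0$ such that every finite-energy solution of (6) with $V=0$, and every such solution of the transposed system, satisfies*

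$$\|z(t_*)\|\le C\,\|u_t-s_0u\|_{L^2((0,t_*)\times\Gamma_A)}.\tag{11}$$

The proof is in Appendix B. It rests on the corner estimate of Appendix A.

### B. Stabilizing control law and main result

**Theorem 2.** *Consider the isotropic plate (1)–(5) on a planform of class (P1), (P2) or (P3), with any $\theta,\xi\in\mathbb R$.*

*(a) There is a bounded linear map $\mathcal C:\mathcal H\to L^2((0,t_*)\times\Gamma_A)^3$ such that the input $V=\mathcal Cz(0)$ gives $z(t_*)=0$.*

*(b) For every $\lambda>0$ there is a linear time-invariant state feedback whose closed loop is a $C_0$-semigroup on $\mathcal H$ with*

$$\|z(t)\|\le C_\lambda e^{-\lambda t}\|z(0)\|,\qquad t\ge0.\tag{12}$$

*Proof.* For $z=(u,u_t)$ and $Z=(\phi,\phi_t)$ in $\mathcal H$, define
$$[z,Z]=\langle M(u_t-s_0u),\,\phi_t-s_0\phi\rangle-\langle Q(s_0)u,\phi\rangle .$$
This pairing is bounded and nondegenerate. Let $u$ solve (6), let $\phi$ solve the transposed system, and put $\phi^\sharp=\phi_t-s_0\phi$. Test (6) with $\phi^\sharp(t_*-t)$. First for smooth solutions, and then by density,
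$$[z(t_*),Z(0)]=[z(0),Z(t_*)]+\int_0^{t_*}\!\!\int_{\Gamma_A}V(t)\cdot\phi^\sharp(t_*-t).$$
By (11), $[z(0),Z(t_*)]$ is a bounded linear functional of the boundary values of $\phi^\sharp$, with norm at most $C\|z(0)\|$. The Riesz theorem gives an input $V$, linear and bounded in $z(0)$, for which the right side vanishes for all $Z(0)$. This proves (a).

For (b) we use the following result of [18]. Suppose that $L^2$ inputs give continuous trajectories, and that every state has an input with $\int_0^\infty(\|z\|^2+\|V\|^2)\,dt<\infty$. Then the optimal trajectories form an exponentially stable $C_0$-semigroup. On the domain of its generator the optimal input is $V=-B^*\Pi z$, where $B$ is the input operator and $\Pi$ solves the algebraic Riccati equation.

By (10) and (a), this result applies to the system satisfied by $(e^{\lambda t}z,e^{\lambda t}V)$, and (12) follows. $\square$

### C. Sweep below the critical angle

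The next result adapts the classical localized-wave obstruction [19].

**Theorem 3.** *Let $\Omega$ be the swept trapezoid with $0\le d<1$, and let $\epsilon\ne\mu$. Fix $C>0$ and $\gamma<\theta/(2\epsilon)$. Then there is $z(0)\in\mathcal H$ for which no weak solution of (1)–(4), with any input, satisfies $\|z(t)\|\le Ce^{\gamma t}\|z(0)\|$ for all $t\ge0$.*

*Proof.* Take a real $\chi\ne0$ in $C_c^\infty\big((d,\min\{1,d+c_*\})\big)$. For large $k\in(\pi/L)\mathbb N$, put
$$s=\frac{\theta}{2\epsilon}+\frac{ik}{\sqrt\epsilon},\qquad\phi=\chi(x)\Big(\sin ky,\ 0,\ \frac{b\cos ky}{k(1-\mu/\epsilon)}\Big).$$
This function satisfies (4) and vanishes near $\Gamma_F\cup\Gamma_A$. The terms of order $k^2$ and $k$ cancel in $Q(s)^\top\phi$. Each remaining component is a uniformly bounded function of $x$ times $\sin ky$ or $\cos ky$.

With bilinear pairings, let $I(t)=\langle Mu_t+(sM+D)u,\phi\rangle$. Whatever the input, $I'-sI=-\langle u,Q(s)^\top\phi\rangle$. Integration by parts in $y$ gives
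$$|I|\le C'\|z\|,\qquad|I'-sI|\le C'\|z\|/k .$$
Choose $z(0)=(0,\phi)$, so that $I(0)\ge c>0$. If the stated bound held, then $e^{-st}I(t)\to0$, and hence $|I(0)|\le C''/k$. This is false for large $k$. $\square$

*Remark 2:* The same computation applies to the model of [1], with $\mu_2$ in place of $\mu$.

**Corollary 1.** *Consider (1)–(4) on the swept trapezoid, with $\theta\ge0$, $\epsilon\ne\mu$ and $L\tan\Lambda\ne1$. The plate is exponentially stabilizable in $\mathcal H$ if and only if $L\tan\Lambda>1$. In that case every decay rate can be achieved.*

## IV. Observer Design and Output-Feedback Control

Let the measurement be $Y=u|_{\Gamma_A}$. It determines the first two terms of (5).

On $[0,t_*]$, subtract from $Y$ the response to the known input $V$ with zero initial state. By (11), the remainder determines the free part of $z(t_*)$ continuously. Hence there is a bounded linear map
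$$\mathcal R:H^1\big(0,t_*;L^2(\Gamma_A)^3\big)\times L^2\big((0,t_*)\times\Gamma_A\big)^3\to\mathcal H$$
with $z(t_*)=\mathcal R(Y,V)$.

Let $Y_j,V_j$ be the signals on $[jt_*,(j+1)t_*]$, shifted to $[0,t_*]$. We use the law

$$V_0=0,\qquad V_{j+1}=\mathcal C\,\mathcal R(Y_j,V_j).\tag{13}$$

**Theorem 4.** *Under the assumptions of Theorem 2, the output feedback (5), (13) gives $z(t)=0$ for $t\ge2t_*$. Moreover, (12) holds for every $\lambda>0$, with $C_\lambda=Ce^{2\lambda t_*}$.*

*Proof.* The reconstruction is exact, so $V_1=\mathcal Cz(t_*)$ and $z(2t_*)=0$. All later inputs vanish. On $[0,2t_*]$ the state is bounded by (10). $\square$

## V. Conclusion and Future Work

For an isotropic trapezoidal plate with supported root and tip, rapid stabilization from the trailing edge becomes possible once the whole tip lies downstream of the whole root. The free leading edge needs neither damping nor actuation.

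The time $t_*$ and the constants come from a compactness argument and are not explicit. We have not treated the equality $L\tan\Lambda=1$, a free tip, sensors on the leading edge, or stabilization under an anisotropic bending law.

## Appendix A: An Estimate at a Reentrant Corner

Let $\delta>0$ and $\pi/2+4\delta\le\vartheta<\pi$. Put
$$W=\{|\arg X|<\vartheta\},\qquad\Sigma=\{|\arg X|<\pi/2+4\delta\},\qquad\ell=\{(x,0):x>0\}.$$
Let $\mathcal Pv=-\partial_j\sigma_j(v)-Mv$. For complex $v$, define $T[v]$ as in Section II-D, with real parts of Hermitian products and with $Mv\cdot\bar v$ in place of $Mu_t\cdot u_t$. The momentum flux across the bisector is
$$\mathcal F(v)=\int_\ell T[v]e_2 .$$

**Lemma 2.** *For every $\eta>0$ there are $R_\eta,C_\eta$ with the following property. Let $R\ge R_\eta$, and let $v\in H^1(W)^3$ be supported in $B_R$. Suppose that $\mathcal Pv=f$ in $W$ and $\sigma_n(v)=h$ on the two faces. Put*
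$$N^2=R\big(\|f\|_{L^2(W)}^2+\|h\|^2_{H^{1/2}}\big),\qquad N_0^2=R\,\|f\|^2_{L^2(\Sigma)},$$
*where the norm of $h$ is taken face by face. Then*

$$|\mathcal F(v)|+R^{-1}\|(v,\nabla v)\|^2_{L^2(\ell)}\le\eta N^2+C_\eta N_0^2.\tag{A.1}$$

*Proof.* **Step 1: a bound at every scale.** We claim that

$$\|v\|_{H^1(W\cap B_r)}\le Cr^{1/2}N,\qquad r,R\ge1.\tag{A.2}$$

Let $H$ be the self-adjoint operator in $L^2(W;M\,dX)$ associated with the form $\int\sigma_j\cdot\overline{\partial_jv}$ on $H^1(W)^3$. It is nonnegative and injective. The unitary dilations, generated by $\mathcal D=X\cdot\nabla+1$, conjugate $H$ to $e^{2s}H$. By the Stone–von Neumann theorem, the space is unitarily equivalent to $L^2(\mathbb R_p;\mathcal K)$ for some Hilbert space $\mathcal K$, with
$$H=e^{2p},\qquad\mathcal D=\pm\partial_p .$$

Put $q=v-2(H+1)^{-1}v=\tanh(p)\,v$. This function solves the coercive problem for $H+1$ with data $(f,h)$, which are supported in $B_R$. Test that problem with $q$, and then with $\min\{R+|X|,R'\}^2q$, and let $R'\to\infty$. Korn's inequality gives
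$$\|q\|\le CR^{-1/2}N,\qquad\|\mathcal Dq\|\le CR^{1/2}N .$$
The Fourier transform in $p$ therefore satisfies
$$\|\hat q\|_{L^1}\le C\|q\|^{1/2}\|\mathcal Dq\|^{1/2}\le CN.$$

Write $v=v^\flat+(\coth p-1/p)\,q$. The second term has norm at most $\|q\|$. The first lies in $L^2$ and satisfies $pv^\flat=q$. Hence $\|\widehat{v^\flat}\|_{L^\infty}\le\|\hat q\|_{L^1}\le CN$.

Let $\phi$ have unit norm and support in $B_r$, and put $q'=(H+1)^{-1}\phi$. The same estimates give $\|\widehat{q'}\|_{L^1}\le Cr^{1/2}$. By Plancherel's theorem,
$$|(v,\phi)|=|(q,\phi)+2(v,q')|\le Cr^{1/2}N .$$
This bounds $v$ in $L^2(W\cap B_r)$. Caccioppoli's and Korn's inequalities then give (A.2).

**Step 2: a one-sided fundamental solution.** The symbol $\mathcal P(\zeta)$ has eigenvalues
$$b|\zeta|^2-a,\qquad|\zeta|^2-\mu,\qquad g|\zeta|^2-\mu.$$
Its inverse thus has simple poles on at most three circles. Take a finite partition of unity $1=\chi_0+\sum_{j\ge1}\chi_j$. Here $\chi_0$ vanishes near the circles, and each other $\chi_j$ is supported in a small disc centered on one of them.

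Call a unit vector $e$ *transversal* for $j\ge1$ if $|e\cdot\zeta|\ge c_\delta|\zeta|$ on that disc. Choose $c_\delta$, and then the discs, so small that:

- each $j$ has a transversal vector $e^{(j)}$ with argument $2\delta$ or $3\delta$;
- any two indices have a common transversal vector.

In coordinates $(\zeta_1,\zeta_2)$ with first axis $e^{(j)}$, we have $\chi_j\mathcal P^{-1}=A_j(\zeta)/(\zeta_1-\lambda_j(\zeta_2))$, with $A_j\in C_c^\infty$ and $\lambda_j$ real and smooth. Define
$$\hat G_j=\frac{A_j(\zeta)}{\zeta_1-\lambda_j(\zeta_2)+i0},\qquad\hat G_0=\chi_0\mathcal P^{-1},\qquad G=\sum_{j\ge0}G_j.$$
Then $G$ is a fundamental solution of $\mathcal P$.

The inverse transform of $(\zeta_1-\lambda+i0)^{-1}$ is bounded and supported on the negative half-line. This gives two properties for $j\ge1$, which also hold for all derivatives of $G_j$.

- **(G1)** $G_j(X)$ decreases faster than any power of $e^{(j)}\cdot X$ as $e^{(j)}\cdot X\to+\infty$.
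- **(G2)** If $e$ is any transversal vector for $j$, the partial Fourier transform of $G_j$ along $e^\perp$ is bounded.

For (G2), factor the denominator in coordinates adapted to $e$; at most the sign of $i0$ changes. The kernel $G_0$ is smooth and rapidly decreasing away from the origin, and it maps $L^2$ to $H^2$.

**Step 3: splitting the solution.** Take a cutoff $\chi_\Sigma$ with bounded derivatives, supported in $\Sigma+e_1/2$ and equal to $1$ on $\Sigma+e_1$. Since $\chi_\Sigma v$ has compact support,

$$\chi_\Sigma v=\sum_jv_j+v^\sharp,\qquad v_j=G_j*(\chi_\Sigma f),\quad v^\sharp=G*\big([\mathcal P,\chi_\Sigma]v\big).\tag{A.3}$$

Let $0\le\arg X\le\pi/2+\delta$, and let $X'$ lie in the support of the commutator. Then
$$e^{(j)}\cdot(X-X')\ge(|X|+|X'|)\sin\delta-2 .$$
By (G1) and (A.2), there is $r_0$ such that

$$|v^\sharp(X)|+|\nabla v^\sharp(X)|\le CN|X|^{-5}\qquad(|X|\ge r_0,\ \ 0\le\arg X\le\pi/2+\delta).\tag{A.4}$$

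Now consider a line orthogonal to a transversal vector for $j$. By (G2), the $L^2$ norm of $v_j$ on this line is bounded by the integral of the $L^2$ norms of $\chi_\Sigma f$ on the parallel lines. Since $f$ is supported in $B_R$,

$$\|(v_j,\nabla v_j)\|_{L^2(\text{line})}\le CN_0 .\tag{A.5}$$

For $j\ge1$ the same holds for higher derivatives. For $j=0$, (A.5) holds on every line by the trace theorem. It follows that, for $r\ge1$,

$$\|v_j\|_{H^2(B_r)}+\|(v_j,\nabla v_j)\|_{L^2(\ell\cap B_r)}\le Cr^{1/2}N_0.\tag{A.6}$$

**Step 4: the flux of the terms $v_j$.** Put $\tilde v_j=\chi(X/R)v_j$, where $\chi\in C_c^\infty(B_2)$ equals $1$ on $B_1$. By (A.6),
$$\|\mathcal P\tilde v_j\|_{L^2}\le CR^{-1/2}N_0,\qquad\|\tilde v_j\|_{H^1}\le CR^{1/2}N_0 .$$
By the time-harmonic form of (8), the divergence of the polarized tensor $T[\tilde v_j,\tilde v_{j'}]$ has $L^1$ norm at most $CN_0^2$. Its fluxes across any two half-lines from the origin therefore differ by at most $CN_0^2$.

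For each pair $(j,j')$, choose a half-line on which (A.5) holds for both indices. The flux across that half-line is at most $CN_0^2$. Hence $|\mathcal F(\sum_j\tilde v_j)|\le CN_0^2$.

On $\ell\setminus B_{r_0}$ we have $v=\sum_j\tilde v_j+\chi(X/R)v^\sharp$. On $\ell\cap B_r$ we use (R). Together with (A.4) and (A.6), this gives, for $r\ge r_0$,

$$|\mathcal F(v)|\le C_r\big(\|v\|^2_{L^2(W\cap B_{2r})}+N^2/R+N_0N\big)+CN^2/r,\tag{A.7}$$

$$\|(v,\nabla v)\|^2_{L^2(\ell)}\le CN^2+CRN_0^2 .$$

The second inequality bounds the trace term in (A.1). The first, with (A.2), shows that $|\mathcal F(v)|\le CN^2$.

**Step 5: the field near the vertex.** Suppose that the flux bound in (A.1) fails for some $\eta$. Then there is a sequence with
$$R\to\infty,\qquad N=1,\qquad N_0\to0,\qquad|\mathcal F(v)|\ge\eta .$$
By (A.2), a subsequence converges in $L^2$ on bounded subsets of $W$. Its limit $v_\infty=(w,\psi)$ solves $\mathcal Pv_\infty=0$.

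By (A.3), (A.4) and (A.6), $v_\infty$ and its gradient are $O(|X|^{-5})$ for $0\le\arg X\le\pi/2+\delta$. The mirror image of $G$ gives the same bound for $-\pi/2-\delta\le\arg X\le0$.

Each of $w$, $\operatorname{div}\psi$ and $\operatorname{curl}\psi$ solves a Helmholtz equation with positive wavenumber. Each is square integrable in a translated sector of opening $\pi+2\delta$. The theorem of [14] states that a square-integrable solution of such an equation in a sector of opening greater than $\pi$ is zero, with no boundary condition assumed.

All three functions therefore vanish in that sector, and the equation then gives $\psi=0$ there. By interior analyticity, $v_\infty=0$ in $W$. Now (A.7) yields $\eta\le C/r$ for every $r\ge r_0$, a contradiction. $\square$

## Appendix B: Proof of Theorem 1

### 1) A sequence that is not observed

It suffices to bound $\|z(t_*/2)\|$ by the right side of (11), for strong solutions. Suppose that this fails for every $t_*$ and $C$. Then one of the two systems has strong solutions $u_k$ on $[-k,k]$ with
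$$\|z_k(0)\|=1,\qquad\|\partial_tu_k-s_0u_k\|_{L^2((-k,k)\times\Gamma_A)}\le1/k .$$

Integrate $\partial_t(e^{-s_0t}u_k)$ on $\Gamma_A$ backward from $t=k$. Since $s_0$ exceeds the growth bound, $u_k$ and $\partial_tu_k$ tend to zero in $L^2_{\rm loc}(\mathbb R\times\Gamma_A)$. Using (7) in both time directions, we obtain $\gamma_0>0$ such that

$$\limsup_k\ \sup_{|t'|\le t}\|z_k(t')\|^2\le Ce^{\gamma_0t}.\tag{B.1}$$

In $L^2_{\rm loc}(\mathbb R\times\Gamma_A)$ we also have $\tilde\sigma_n(u_k)\to0$, while $\nabla u_k$ is bounded by (10).

Any weak limit of $u_k$ has zero Cauchy data on $\mathbb R\times\Gamma_A$. It therefore extends by zero to a solution across an actuated edge. Its components are annihilated by the determinant of the system, a constant-coefficient operator with no characteristic plane parallel to the time axis.

By the global Holmgren theorem [20, Thm. 8.6.8], a solution in $\mathbb R\times B$, with $B$ a disc, is zero if it vanishes in $\mathbb R\times B'$ for a smaller disc $B'\subset B$. A chain of discs shows that the limit is zero. Thus $u_k\rightharpoonup0$ in $H^1$ on bounded time intervals.

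### 2) The limit momentum inequality

Pass to a subsequence along which $M\partial_tu_k\cdot\partial_tu_k$ converges weakly to a measure $E$ on $\mathbb R\times\overline\Omega$. Test the equation with $\chi^2u_k$, where $\chi$ is smooth and compactly supported, and use the coercivity of $K$. This gives
$$\limsup_k\int\chi^2|\partial u_k|^2\le C\int\chi^2\,dE .$$

It remains to prove that $E=0$. This will contradict $1=\|z_k(0)\|^2\le C\int_{-1}^0\|z_k\|^2dt$.

Along a further subsequence, each quadratic form in $\partial u_k$ converges to a bounded density times $E$. Let $T$ be the density for $T[u_k]$, and let $|e|_*^2$ be the density for $|e\cdot\nabla u_k|^2$. By (8), $\operatorname{tr}T=1$.

Call a vector field $m\in C^1_c(\mathbb R\times\overline\Omega)$ *admissible* if $m\cdot n=0$ on $\Gamma_F\cup\Gamma_S$ and $m\cdot n\ge0$ on $\Gamma_A$. We claim that admissible fields satisfy

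$$\int T:\nabla m\,dE\le C\int\big(|m|_*+|m_t|_*\big)\,dE,\tag{B.2}$$

with $C$ independent of $m$. Indeed, for $u=u_k$, (8) gives

$$\int T[u]:\nabla m=\int Mu_t\cdot(m_t\cdot\nabla u)+\int f\cdot(m\cdot\nabla u)+\int_{\mathbb R\times\partial\Omega}m\cdot T[u]n.\tag{B.3}$$

The limits of the first two terms on the right are bounded as in (B.2), by the Cauchy–Schwarz inequality for the densities. The boundary term vanishes on $\Gamma_S$. On $\Gamma_A$ its upper limit is nonpositive, by (9).

On $\Gamma_F$ the boundary integrand equals $J\cdot n$, where
$$J=F\,(m\cdot\nabla w)-m\,(F\cdot\nabla w).$$
We have $J\cdot n=0$ on $\Gamma_S$, and $J\to0$ in $L^1$ on $\Gamma_A$. Moreover,
$$\operatorname{div}J=(\operatorname{div}F)(m\cdot\nabla w)-(m\cdot\nabla F)\cdot\nabla w+O(|\nabla m||u||\nabla u|).$$
The last term tends to zero in $L^1$, and the other two contain a factor $m\cdot\nabla u$. The divergence theorem completes the proof of (B.2).

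### 3) Structure of the density

*Vertices.* At a vertex $X_*$ take $m=\rho(t)\chi(|X-X_*|/r)(X-X_*)$, where $\rho\ge0$ and $\chi$ is a cutoff equal to $1$ near $0$. This field is tangent to both edges. As $r\to0$, both $m$ and $m_t$ tend to zero uniformly, and $\nabla m\to\rho\,1_{\{X_*\}}I$ boundedly. Since $\operatorname{tr}T=1$, (B.2) shows that $E$ gives no mass to $\mathbb R\times\{X_*\}$.

*Free and supported edges.* Let $s$ be the distance to such an edge. Take $m=\pm s\,\chi(s/r)\,m_0$, with $m_0$ smooth and supported away from the other edges. Letting $r\to0$ gives $Tn=0$ almost everywhere on the edge. Hence $\tau\cdot T\tau=1$. Every field tangent to the edge therefore satisfies

$$T:\nabla m=\partial_\tau(m\cdot\tau),\qquad|m|_*\le C|m\cdot\tau|\qquad E\text{-a.e. on that edge}.\tag{B.4}$$

*The interior and the actuated edges.* Extend $(\partial_tu_k,\nabla u_k)$ by zero across $\Gamma_A$. The curl relations and the equation then hold up to bounded $L^2$ functions and single layers with bounded $L^2$ densities. These errors are compact in $H^{-1}_{\rm loc}$.

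Tartar's theorem [11] applies: a quadratic form that is nonnegative on the wave cone of these relations has a nonnegative weak limit. Here the cone consists of the pairs $(\omega p,\,p\otimes\zeta)$ with $\zeta\neq0$, where $p=(p_w,p_\psi)$ is a plane-wave amplitude of frequency $\omega$. On this cone
$$\omega^2Mp\cdot p=b|\zeta|^2p_w^2+g|\zeta|^2|p_\psi|^2+(1-g)(\zeta\cdot p_\psi)^2,$$
and $p_\psi$ is parallel or orthogonal to $\zeta$. Substitution shows that the momentum tensor equals $(\omega^2Mp\cdot p)\,\zeta\otimes\zeta/|\zeta|^2$ there. Consequently, for every vector $e$,

$$e\cdot Te\ge c\,|e|_*^2\qquad E\text{-a.e. off }\Gamma_F\cup\Gamma_S.\tag{B.5}$$

### 4) Convex weights

Let $\varphi\in C^2(\overline\Omega)$ satisfy $\nabla^2\varphi\ge c_0I$ with $c_0>0$. Consider
$$m=\rho(t)\Psi(\varphi)\nabla\varphi,\qquad\rho=e^{-2\gamma_0\sqrt{1+t^2}},\qquad\Psi\ge0,\quad\Psi'\ge\kappa\Psi .$$
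If this field satisfies the boundary conditions for admissibility, then (B.2) applies to it, by truncation in time and (B.1).

Put $Z=|\nabla\varphi|_*$. From (B.4), (B.5) and $\operatorname{tr}T=1$ we obtain $T:\nabla m\ge\rho\,(c\Psi'Z^2+c_0\Psi)$. Hence

$$\int\rho\,\Psi(\varphi)\,\big(c\kappa Z^2-CZ+c_0\big)\,dE\le0.\tag{B.6}$$

For large $\kappa$ the bracket is positive, so $E=0$ wherever $\Psi(\varphi)>0$. This step absorbs piston terms of any size.

Take $\varphi=\varphi_l$ from Lemma 1 and $\Psi(s)=(s-\max_{\Gamma_F}\varphi_l)_+^2\,e^{\kappa s}$. The resulting field vanishes on $\Gamma_F$ and satisfies the other boundary conditions. Letting $l\to\infty$, we conclude that

$$E=0\quad\text{on }\mathbb R\times\mathcal O.\tag{B.7}$$

### 5) No momentum crosses the bisector of a reentrant corner

In (P1) and (P2), reflect $u_k$ across the tip near $X_1$. In (P3), consider any vertex of the hole. In both situations we obtain, locally, a wedge $W$ as in Appendix A. For a wing, the bisector $\ell$ is the tip.

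By Lemma 1, (B.7) and the absence of mass at vertices, we can choose $\delta$ so that $u_k\to0$ in $H^1$ on $\Sigma$, near the vertex and locally in time.

Let $\chi(t,X)$ be smooth and compactly supported near the vertex, within distance $1$ of it. Put $v_k=\chi u_k$ and $f_k=M\partial_t^2v_k-\partial_j\sigma_j(v_k)$. Then:

- $f_k$ is bounded in $L^2(\mathbb R\times W)$ and tends to zero in $L^2(\mathbb R\times\Sigma)$;
- on each face, $\sigma_n(v_k)$ is the trace of a function $h_k$ that is bounded in $H^1(\mathbb R\times W)$.

Take the Fourier transform in time. For $|\omega|\ge R_\eta$, apply Lemma 2 to $X\mapsto\hat v_k(\omega,X/|\omega|)$ with $R=|\omega|$. Let $\mathcal F_k(\omega)$ be the flux of $\hat v_k(\omega)$ across $\ell$ in the original variables. Scaling back gives
$$|\mathcal F_k(\omega)|+|\omega|\,\|\hat v_k\|_{L^2(\ell)}^2+|\omega|^{-1}\|\nabla\hat v_k\|_{L^2(\ell)}^2\le C\eta\big(\|\hat f_k\|^2+\|\omega\hat h_k\|^2+\|\nabla\hat h_k\|^2\big)+C_\eta\|\hat f_k\|^2_{L^2(\Sigma)}.$$

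On $|\omega|\le R_\eta$, (R) bounds $\hat v_k$ in $L^2_\omega H^s$ for some $s>3/2$, while $\hat v_k\to0$ in $L^2$. By interpolation, the traces of $\hat v_k$ and $\nabla\hat v_k$ on $\ell$ tend to zero in this range.

Integrate in $\omega$, let $k\to\infty$, and then let $\eta\to0$. We obtain
$$\int_{\mathbb R\times\ell}T[\chi u_k]e_2\to0,\qquad\chi u_k\to0\ \text{in }H^{1/2}(\mathbb R;L^2(\ell)),\qquad\partial(\chi u_k)\to0\ \text{in }H^{-1/2}(\mathbb R;L^2(\ell)).$$

The last two limits hold for every $\chi$. They show that any product of a component of $u_k$ with a component of $u_k$ or $\partial u_k$ tends to zero on $\mathbb R\times\ell$, when tested against a smooth function. The difference $T[\chi u_k]-\chi^2T[u_k]$ consists of such products, and so does $J$.

Every smooth compactly supported function is a difference of two squares of such functions. Therefore, for every smooth field $m$ supported near the vertex,

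$$\int_{\mathbb R\times\ell}m\cdot T[u_k]e_2\to0,\qquad\int_{\mathbb R\times\ell}J\cdot e_2\to0.\tag{B.8}$$

The field $m$ need not vanish at the vertex.

### 6) End of the proof

*Classes (P1) and (P2).* Inequality (B.2) now holds for smooth fields that are not tangent to the tip. Near $X_1$, the additional boundary terms tend to zero by (B.8). Near the rest of the tip, (B.7) allows us to cut the field off without changing either side of (B.2).

Take $\varphi=|X-X_0|^2$ and $\Psi(s)=e^{\kappa s}$. The gradient of $\varphi$ is tangent to the leading edge and to the root. By convexity of the wing, it points outward on the trailing edge. Hence (B.6) applies, and $E=0$.

*Class (P3).* By (B.7), $E$ is carried by the edges of the hole. Fix one such edge $\Gamma$, with tangent $\tau$. Integrate (8) over the part of $\Omega$ next to $\Gamma$ that lies between the bisectors at its two ends. Use the field $m=\rho(t)e^{\kappa\tau\cdot X}\tau$, cut off away from $\Gamma$.

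The terms on the bisectors tend to zero by (B.8). The derivation of (B.2), together with (B.4), then gives
$$(\kappa-C)\int_{\mathbb R\times\Gamma}\rho\,e^{\kappa\tau\cdot X}dE\le0 .$$
Taking $\kappa>C$ shows that $E$ vanishes on $\Gamma$, and hence everywhere.

In all three classes $E=0$, which proves Theorem 1. $\square$
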